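\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\He}{\mathcal{H}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rr}{\mathcal{R}}

\begin{document}

\title{Sharp growth exponents for a damped wave equation with delay in the
nonlinear source: energy stability and decay of small histories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast a delayed source may grow before the small data theory
of a damped wave equation breaks down. The equation is posed on the
three-dimensional torus, with constant damping, an optional cubic source, and
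a delayed source of power $q$. Histories are measured by the maximum of their
energy norm. The existing abstract theory covers $q\le3$, and without delay
the critical power is $5$. For every positive delay we find two other
thresholds. The zero solution is exponentially stable in the energy norm if
and only if $q<4$. Small histories still generate global solutions, decaying
exponentially in a weaker norm, for $q\le(5+\sqrt{17})/2$. This range is
optimal: above it, for focusing sources and strong enough damping, arbitrarily
small smooth histories lead to doubly exponential growth or to blow-up. The
proofs use a Duhamel estimate without logarithmic loss and concentrated
histories that travel at about the speed of the waves.
\end{abstract}

\section{Introduction}

Let $A$ be a positive self-adjoint operator on a Hilbert space $H$, and let
$\tau>0$ be a time delay. Chellaoua, Boukhatem and Pignotti \cite{CBP} studied
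the equation
\begin{equation}\label{abstract}
u_{tt}+Au+CC^*u_t+\alpha(t)BB^*u_t(t-\tau)
=\nabla\psi_1(u)+\nabla\psi_2(u(t-\tau)).
\end{equation}
They proved local existence for all continuous histories of finite energy
and, under a condition on $\alpha$, global existence and exponential decay for
small ones. They assume that each $\nabla\psi_i$ maps $D(\sqrt A)$ into $H$,
with a small Lipschitz constant near the origin.

In this work we ask how far this growth restriction on the delayed source can
be relaxed. We consider the following case of \eqref{abstract} on
$\T^3=\R^3/2\pi\Z^3$:
\begin{equation}\label{p}
\left\{
\begin{array}{ll}
u_{tt}-\Delta u+mu+2\kappa u_t=\mu u^3(t)+\nu f(u(t-\tau)), &\quad t>0,\\
u(t)=\varphi(t),\quad u_t(t)=\varphi_t(t), &\quad t\in[-\tau,0],
\end{array}
\right.
\end{equation}
where $f(u)=|u|^{q-1}u$, $m,\kappa>0$, $\mu\in\R$ and $\nu\ne0$. We write
$U=(u,u_t)$, $\He^s=H^s\times H^{s-1}$ and $\He=\He^1$. The history belongs to
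\[
\Ch=C([-\tau,0];H^1)\cap C^1([-\tau,0];L^2),\qquad
\|\varphi\|_\Ch=\max_{-\tau\le s\le0}\|(\varphi(s),\varphi_t(s))\|_\He .
\]
The hypotheses of \cite{CBP} hold for $1<q\le3$ and fail for $q>3$. From now
on, $q>3$.

It is well known that a small delay in a linear feedback can destroy the
stability of a wave equation \cite{DLP,NP06}. For a blow-up caused by delay in
an ordinary differential equation, see \cite{EIIN}. Small data stability for
semilinear equations with delayed feedback was established in
\cite{NP18,KP,PP}, and \cite{CBP} extends that theory to delayed sources. All
these stability results use nonlinearities that are locally Lipschitz in the
energy space. Without delay, Strichartz estimates carry the energy theory up
to $q=5$; see \cite{LS} for the whole space and \cite{BLP,KSZ} for bounded
domains and damping. We know of no earlier determination of the admissible
powers for a delayed source.

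The main goal of this paper is to find these powers. Set
\[
q_*=\frac{5+\sqrt{17}}2=4.56\ldots,\qquad\text{so that}\quad
(q_*-1)(q_*-4)=2 .
\]
For every $\tau>0$ we prove the following.
\begin{enumerate}
\item If $q<4$, the zero solution is exponentially stable in the energy norm
(Theorem \ref{th_energy}). If $q\ge4$, it is not even Lyapunov stable. If
$4\le q\le6$, a generic history in $\Ch$ has no solution with bounded energy
norm on any interval $[0,T]$ (Theorem \ref{th_inflation}).
\item If $q\le q_*$, every small history nevertheless generates a global
solution that decays exponentially in a weaker norm. For smooth small
histories the energy decays exponentially too, with a constant depending on
the history (Theorem \ref{th_decay}).
\item Let $q>q_*$ and assume
\begin{equation}\label{sign}
\nu>0,\qquad \mu\ge0,\qquad m\le\kappa^2 .
\end{equation}
Then there are arbitrarily small smooth histories whose solutions grow doubly
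exponentially if $\mu=0$, and blow up within a time $O(\tau)$ if $\mu>0$
(Theorem \ref{th_growth}).
\end{enumerate}
Here smallness refers to $\|\varphi\|_\Ch$. Theorem 2.6 of \cite{CBP} also
asks that
\begin{equation}\label{extra}
Q(\varphi)=\Big(\int_{-\tau}^0\|f(\varphi(s))\|_{L^2}^2\,ds\Big)^{1/2}
\end{equation}
be small, which for $q\le3$ follows from the smallness of $\|\varphi\|_\Ch$.
The counterexamples above do not have small $Q(\varphi)$, so the thresholds
$4$ and $q_*$ tell exactly when this condition can be omitted. If it is kept,
we show that energy stability holds for $q\le5$ and, under \eqref{sign}, fails
for $q>5$.

The exponent $q_*$ is the main novelty, and it has a simple origin. A history
need not solve a wave equation, so it need not disperse. It can remain
concentrated in a ball of radius $h$, with height $h^{-1/2}$, while moving at
unit speed. It then radiates a wave of height $h^{-(q-4)/2}$ on a plate of
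dimensions $h\times\sqrt h\times\sqrt h$, as in Knapp's example. Each further
passage through the delayed source turns a height $M$ into $hM^q$. The heights
increase exactly when $(q-1)(q-4)>2$. To show that no history does better,
even at $q=q_*$, we prove a Duhamel estimate for sources in $L^1(\T^3)$ that
has no logarithmic loss. We do not treat localized damping, delayed velocity
feedback, or the viscoelastic model of \cite{CBP}.

The paper is organized as follows. Section \ref{sec_pos} contains the linear
estimates and the stability results. In Section \ref{sec_neg} we construct the
counterexamples. In Section \ref{sec_ex} we apply the results to Dirichlet
problems.

\section{Stability results for system \eqref{p}}\label{sec_pos}

We first put \eqref{p} in integral form. Let
$\Lambda(\xi)=(|\xi|^2+m-\kappa^2)^{1/2}$, let $K(t)$ be the Fourier
multiplier $e^{-\kappa t}\sin(t\Lambda)/\Lambda$, and set
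\[
\D G(t)=\int_0^tK(t-s)G(s)\,ds .
\]
Let $u_\varphi$ be the solution of the homogeneous linear equation with data
$(\varphi(0),\varphi_t(0))$. A \emph{solution} of \eqref{p} on $[0,T)$ is a
function that equals $\varphi$ on $[-\tau,0]$, belongs to
$L^4\cap L^q((-\tau,T')\times\T^3)$ for each $T'<T$, and satisfies
\begin{equation}\label{duhamel}
u=u_\varphi+\D\big(\mu u^3+\nu f(u(\cdot-\tau))\big)\quad\text{on }[0,T).
\end{equation}
Its Fourier coefficients are $C^1$ on $[0,T)$, so $U(t)$ is defined for every
$t$.

The linear flow decays on each $\He^s$ at every exponential rate below
\[
\omega_0=\kappa-\sqrt{(\kappa^2-m)_+}>0 .
\]
We fix $\omega\in(0,\omega_0)$. For a Banach space $Y$, the norm of
$L^a_\omega Y$ is the $L^a(0,\infty)$ norm of $e^{\omega t}\|u(t)\|_Y$; we
omit the subscript when there is no weight. We write $\|\cdot\|_p$ for the
norm of $L^p(\T^3)$ and $p'$ for the conjugate exponent. Constants may depend
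on $m,\kappa,\mu,\nu,q,\tau,\omega$ and on the exponents involved, and $c>0$
may change from line to line.

We recall the Strichartz estimates in the form we need.

\begin{lemma}\label{lem_str}
Let $z_{tt}-\Delta z+mz+2\kappa z_t=G$ and $Z=(z,z_t)$. Let $2\le a\le\infty$
and $2\le\rho<\infty$ satisfy $\frac1a+\frac3\rho\ge\frac12$, and let
$1<p\le2$. Then
\begin{align}
\|Z\|_{L^\infty_\omega\He}+\|z\|_{L^a_\omega L^\rho}
&\lesssim\|Z(0)\|_\He+\|G\|_{L^1_\omega L^2},\label{S1}\\
\|Z\|_{L^\infty_\omega\He}
&\lesssim\|Z(0)\|_\He+\|G\|_{L^\infty_\omega W^{1,p}},\label{S2}\\
\|Z\|_{L^\infty_\omega\He^{1/2}}+\|z\|_{L^4_\omega L^4}
&\lesssim\|Z(0)\|_{\He^{1/2}}+\|G\|_{L^{4/3}_\omega L^{4/3}}.\label{S3}
\end{align}
In each case $Z$ is continuous with values in the space indicated. The
estimates also hold without weight, and on every interval $(0,T)$.
\end{lemma}

\begin{proof}
For $\partial_t^2-\Delta$ on $(0,1)\times\R^3$ these are the estimates of
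\cite{GV,LS,KT}, combined with the inequalities of Sobolev and H\"older. For
\eqref{S2} one uses the dual estimate for the admissible pair
$(\frac{2p}{2-p},p')$, which requires $\frac2p-1<1$ derivatives of $G$. They
pass to $\T^3$ by finite speed of propagation. They pass to our equation
because $e^{\kappa t}z$ solves a wave equation with the constant potential
$m-\kappa^2$. Finally, fix $\omega_1\in(\omega,\omega_0)$. The restriction of
$G$ to $[j,j+1]$ contributes at most $Ce^{-\omega_1(k-j)}$ times its norm on
$[k,k+1]$, for $k\ge j$. We sum by Young's inequality for sequences.
\end{proof}

Solutions are unique. Indeed, if two solutions $u,v$ agree up to time $k\tau$,
then up to time $(k+1)\tau$ their difference $z$ has source
$\mu(u^2+uv+v^2)z$. The factor of $z$ is square integrable in $(t,x)$, so
\eqref{S3} on successive short intervals gives $z=0$.

\subsection{A Duhamel estimate without logarithmic loss}

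Let $P_\lambda$, $\lambda=1,2,4,\dots$, be a smooth radial Littlewood--Paley
decomposition. We denote by $B^\sigma_\rho$ the Besov space with norm
$(\sum_\lambda\lambda^{2\sigma}\|P_\lambda v\|_\rho^2)^{1/2}$. The next proof
uses the size of the intersection of two thin spherical shells, as Kolasa and
Wolff \cite{KW} do for their $L^2$ maximal estimate. The restriction $\rho>2$
is what removes the logarithm. For other inhomogeneous estimates outside the
admissible range, see \cite{Ha}.

\begin{lemma}\label{lem_key}
Let $1\le p<2<\rho\le p'$ and $K_\omega(s)=e^{\omega s}K(s)$. For all $T>0$
and all $\lambda$,
\begin{equation}\label{key}
\Big\|\int_T^{2T}K_\omega(s)P_\lambda G(s)\,ds\Big\|_\rho
\lesssim e^{-cT}\,T^{\frac12+\frac1\rho-\frac1p}\,
\lambda^{\frac2p-\frac2\rho-1}\,\|G\|_{L^2(T,2T;L^p)} .
\end{equation}
\end{lemma}

\begin{proof}
The multiplier of $K_\omega(s)P_\lambda$ is $O(e^{-cs}\lambda^{-1})$, so
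\eqref{key} holds for $p=\rho=2$. By complex interpolation it suffices to
treat $p=1$ and $2<\rho\le\infty$. By the Hausdorff--Young inequality, the
kernel has $L^\rho$ norm $O(e^{-cs}\lambda^{2-3/\rho})$. This gives
\eqref{key} with an extra factor $(\lambda T)^{1-1/\rho}$, which is harmless
if $\lambda T\le1$ or if $\lambda$ is bounded. So let $\lambda$ be large,
$\lambda T\ge1$, and $s,s'\in[T,2T]$.

\emph{Step 1: the kernel.} At $|\xi|=\lambda\theta$ the multiplier equals
$\lambda^{-1}\sum_\pm e^{\pm i\lambda s\theta}a_\pm(\theta)$, with $a_\pm$
supported in $[\frac12,2]$. Every derivative of $a_\pm$ is $O(e^{-cs})$,
because $\omega<\kappa$ and $\Lambda-\lambda\theta$ is bounded, with all its
derivatives in $\theta$, uniformly in $\lambda$. The kernel on $\T^3$ is the
periodization of
\[
k_s(x)=\frac{\lambda^2}{2\pi^2}\sum_\pm\int e^{\pm i\lambda s\theta}
a_\pm(\theta)\frac{\sin(\lambda\theta|x|)}{\lambda\theta|x|}\,
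\theta^2d\theta,\qquad x\in\R^3 .
\]
We integrate by parts, first expanding the sine into exponentials if
$\lambda|x|\ge1$. This gives
\begin{equation}\label{kernel}
|k_s(x)|\lesssim
\frac{e^{-cT}\lambda^2}{(1+\lambda|x|)(1+\lambda||x|-s|)^{11}}
\le e^{-cT}\frac\lambda T\,M_s(x),
\end{equation}
where $M_s(x)=(1+\lambda||x|-s|)^{-10}$.

\emph{Step 2: two shells.} We claim that, for $y\in\R^3$,
\begin{equation}\label{shells}
\int_{\R^3}M_s(x)M_{s'}(x-y)\,dx\lesssim
\frac{T^2\lambda^{-2}}{|s-s'|+\lambda^{-1}}\Big(\frac{1+T}{1+|y|}\Big)^4 .
\end{equation}
A translation by $O(\lambda^{-1})$ changes $M_{s'}$ by a bounded factor, so we
may assume $|y|\ge\lambda^{-1}$. In the coordinates $d=|x|$, $d'=|x-y|$, the
integral is
\[
\frac{2\pi}{|y|}\iint_{|d-d'|\le|y|\le d+d'}
\frac{d\,d'}{(WW')^{10}}\;\mathrm{d}d\;\mathrm{d}d',
\qquad W=1+\lambda|d-s|,\quad W'=1+\lambda|d'-s'| .
\]
On the domain of integration we have $d\le3TW$, $d'\le3TW'$, and
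\[
|s-s'|+\lambda^{-1}\le2|y|WW',\qquad 1+|y|\le6(1+T)WW' .
\]
Since the integral of $(WW')^{-4}$ is $O(\lambda^{-2})$, \eqref{shells}
follows.

\emph{Step 3: summation.} Let $v_s\ge0$ be the convolution of $|G(s)|$ with
the periodization of $M_s$, and let $g(s)=\|G(s)\|_1$. We sum \eqref{shells}
and the bound $M_s(x)\le(1+s)^4(1+|x|)^{-4}$ over the lattice. Up to powers of
$1+T$, which the factor $e^{-cT}$ will absorb, we obtain
\[
\|v_sv_{s'}\|_\infty\lesssim g(s)g(s'),\qquad
\|v_sv_{s'}\|_1\lesssim\frac{T^2\lambda^{-2}}{|s-s'|+\lambda^{-1}}\,g(s)g(s').
\]
For $L=2^j/\lambda\le2T$, $j\ge0$, let $V_L$ be the integral of $v_sv_{s'}$
over the pairs with $L\le|s-s'|+\lambda^{-1}<2L$. The integral of $g(s)g(s')$
over these pairs is at most $4L\|g\|_{L^2}^2$. Hence
$\|V_L\|_\infty\lesssim L\|g\|_{L^2}^2$ and
$\|V_L\|_1\lesssim T^2\lambda^{-2}\|g\|_{L^2}^2$. As $\rho>2$,
\[
\Big\|\int_T^{2T}v_s\,ds\Big\|_\rho^2\le\sum_L\|V_L\|_{\rho/2}
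\lesssim\Big(\frac T\lambda\Big)^{\frac4\rho}\sum_LL^{1-\frac2\rho}\|g\|_{L^2}^2
\lesssim T^{1+\frac2\rho}\lambda^{-\frac4\rho}\|g\|_{L^2}^2 .
\]
Together with \eqref{kernel}, this is \eqref{key} for $p=1$.
\end{proof}

\begin{pro}\label{pro_duh}
Let $\sigma\in\R$, $1\le p<2<\rho\le p'$ and $2\le b\le a\le\infty$. Assume
\[
\vartheta:=1+\frac1\rho-\frac1p+\frac1a-\frac1b>0 .
\]
Then, with $\tilde\sigma=\sigma+\frac2p-\frac2\rho-1$,
\[
\|\D G\|_{L^a_\omega B^\sigma_\rho}\lesssim
\|G\|_{L^b_\omega B^{\tilde\sigma}_p}.
\]
\end{pro}

\begin{proof}
Put $g(t)=e^{\omega t}\|G(t)\|_{B^{\tilde\sigma}_p}$ for $t>0$ and $g(t)=0$
otherwise. Split Duhamel's integral according to $t-s\in[T,2T]$, $T\in2^\Z$.
On the right of \eqref{key} only the frequencies comparable to $\lambda$
matter, and the sum of squares over $\lambda$ commutes with the $L^2$ norm in
time. Thus
\[
e^{\omega t}\|\D G(t)\|_{B^\sigma_\rho}\lesssim
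\sum_Te^{-cT}T^{\frac12+\frac1\rho-\frac1p}
\big(\mathbf 1_{[T,2T]}*g^2\big)^{1/2}(t).
\]
By Young's inequality, the last factor has $L^a$ norm at most
$T^{\frac12+\frac1a-\frac1b}\|g\|_{L^b}$. The result follows because
$\sum_Te^{-cT}T^\vartheta<\infty$.
\end{proof}

\subsection{Global existence and exponential decay for system \eqref{p}}

We separate the part of the source that comes from the history. Set
\[
F_\varphi(t)=f(\varphi(t-\tau))\mathbf 1_{\{t<\tau\}},\qquad
N(u)(t)=\mu u^3(t)+\nu f(u(t-\tau))\mathbf 1_{\{t>\tau\}} .
\]
Then \eqref{duhamel} reads $u=w+\D N(u)$, where
$w=u_\varphi+\nu\D F_\varphi$. Let $r=2(q-1)>4$. As in Kato \cite{Ka}, we
contract in a norm weaker than the one we estimate.

\begin{lemma}\label{lem_fix}
Let $X$ be a normed space, continuously embedded in $L^4L^4\cap L^rL^r$, whose
closed balls are closed in $L^4L^4$. Assume
\begin{equation}\label{nonlin}
\|\D N(u)\|_X\lesssim\|u\|_X^3+\|u\|_X^q .
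\end{equation}
If $\|w\|_X$ is small enough, then \eqref{p} has a global solution with
$\|u\|_X\le2\|w\|_X$.
\end{lemma}

\begin{proof}
By \eqref{nonlin}, the map $u\mapsto w+\D N(u)$ preserves the ball of radius
$R=2\|w\|_X$ in $X$. For $u$ in this ball, $u^2$ and $|u|^{q-1}$ have $L^2L^2$
norm $O(R^2)$. So \eqref{S3} and H\"older's inequality give
$\|\D N(u)-\D N(v)\|_{L^4L^4}\lesssim R^2\|u-v\|_{L^4L^4}$ on the ball. The
contraction principle applies.
\end{proof}

For all spaces $X$ used below, the closedness of the balls follows from
Fatou's lemma. We begin with stability in the energy norm.

\begin{theorem}\label{th_energy}
There are $\varepsilon_0,C>0$ with the following properties.
\begin{enumerate}
\item If $q<4$ and $\|\varphi\|_\Ch\le\varepsilon_0$, then \eqref{p} has a
unique global solution, $U\in C([0,\infty);\He)$, and
$\|U(t)\|_\He\le Ce^{-\omega t}\|\varphi\|_\Ch$.
\item If $q\le5$, the same holds with $\|\varphi\|_\Ch+Q(\varphi)$ in place of
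$\|\varphi\|_\Ch$, in both the hypothesis and the conclusion.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first claim take $X=L^\infty_\omega H^1$, which has the required
embeddings since $r<6$. With $p=6/(q+2)\in(1,\frac65)$, the inequalities of
H\"older and Sobolev give
\[
\|f(v)\|_{W^{1,p}}\lesssim\|v\|_{H^1}^q,\qquad
\|v^3\|_{W^{1,p}}\lesssim\|v\|_{H^1}^3 .
\]
Hence \eqref{S2} yields \eqref{nonlin} and $\|w\|_X\lesssim\|\varphi\|_\Ch$.
We apply Lemma \ref{lem_fix}, and then \eqref{S2} once more to bound $U$.

The second claim is the usual argument for $\tau=0$. Take
$X=L^\infty_\omega H^1\cap L^5_\omega L^{10}\subset L^8_\omega L^8$, and note
that $r\le8$. H\"older's inequality gives
$\|N(u)\|_{L^1_\omega L^2}\lesssim\|u\|_X^3+\|u\|_X^q$ and
$\|F_\varphi\|_{L^1_\omega L^2}\lesssim Q(\varphi)$. We conclude in the same
way, using \eqref{S1}.
\end{proof}

We can now prove decay up to $q_*$, with no smallness of $Q(\varphi)$. The
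energy functional of \cite{CBP} for our system is
\[
E(t)=\frac12\big(\|u_t\|_2^2+\|\nabla u\|_2^2+m\|u\|_2^2\big)
-\frac\mu4\|u\|_4^4+\frac{\nu^2}2\int_{t-\tau}^t\|f(u(s))\|_2^2\,ds .
\]

\begin{theorem}\label{th_decay}
Let $3<q\le q_*$ and $\sigma=\frac{q-3}{q-1}$. There are $\varepsilon_0,C>0$
such that, if $\|\varphi\|_\Ch\le\varepsilon_0$, then \eqref{p} has a unique
global solution and
\begin{equation}\label{decay}
\|u(t)\|_{H^\sigma}+\|u\|_{L^{2(q-1)}((t,\infty)\times\T^3)}
\le Ce^{-\omega t}\|\varphi\|_\Ch,\qquad t\ge0 .
\end{equation}
If moreover $\varphi$ is smooth, then $U\in C([0,\infty);\He^2)$ and
\[
\|U(t)\|_{\He^2}\le C_\varphi e^{-\omega t},\qquad
|E(t)|\le C_\varphi e^{-2\omega t},\qquad t\ge0,
\]
where $C_\varphi$ depends on the history.
\end{theorem}

\begin{proof}
Put $\delta=\frac1{q-1}\in(0,\frac12)$ and $\ell=\frac2{1-\delta}$. Then
\[
r=\frac2\delta,\qquad\sigma=1-2\delta,\qquad 2<\ell<r<\delta^{-2},\qquad
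\frac1{r'}=\frac12+\frac1\ell .
\]
We work in
\[
X=L^{1/\delta^2}_\omega L^r\cap L^\infty_\omega B^\sigma_\ell,
\]
which embeds in $L^4L^4\cap L^rL^r$ because $\omega>0$.

We use the following facts on periodic Besov spaces \cite{ST}. For
$2\le\rho<\infty$ we have $B^0_\rho\subset L^\rho$,
$B^s_\rho\subset H^s$ and $H^1\subset B^{3/\rho-1/2}_\rho$. For $\rho\le2$ we
have $H^1\subset B^1_\rho$. For $0<s<1$, with $D_hv=v(\cdot+h)-v$,
\[
\|v\|_{B^s_\rho}\approx\|v\|_\rho+
\Big(\int_{|h|\le1}\|D_hv\|_\rho^2\frac{dh}{|h|^{3+2s}}\Big)^{1/2}.
\]
Since $|D_hf(v)|\lesssim(|v|+|v(\cdot+h)|)^{q-1}|D_hv|$, it follows that
\begin{equation}\label{chain}
\|f(v)\|_{B^s_p}\lesssim\|v\|_k^{q-1}\|v\|_{B^s_\rho},\qquad
\frac1p=\frac{q-1}k+\frac1\rho\le1,\quad 0<s<1 .
\end{equation}

The spaces $B^0_r\subset L^r$ and $B^\sigma_\ell$ both have the form
$B^{2/\rho-\delta}_\rho$. To estimate $\D G$ in $X$, we therefore apply
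Proposition \ref{pro_duh} with
\begin{equation}\label{pairs}
(a,\rho)=(\delta^{-2},r)\quad\text{and}\quad(a,\rho)=(\infty,\ell).
\end{equation}
In both cases the source is measured in $B_p^{2/p-1-\delta}$.

\emph{Step 1: the free wave.} The inequality $q\le q_*$ is equivalent to
$\delta^2+\frac32\delta\ge\frac12$. Hence \eqref{S1} applies with
$(a,\rho)=(\delta^{-2},r)$. Also
$H^1\subset B^{1-3\delta/2}_\ell\subset B^\sigma_\ell$. Thus
$\|u_\varphi\|_X\lesssim\|\varphi\|_\Ch$.

\emph{Step 2: the history.} The inequality $q\le q_*$ is also equivalent to
$1-\delta\le3-\frac q2$. Hence $H^1\subset B^{1-\delta}_{6/(7-q)}$, and
\eqref{chain} with $k=6$ gives
\[
\|f(v)\|_{B^{1-\delta}_1}\lesssim\|v\|_{H^1}^q .
\]
Take $p=1$ and $b=a$, so that $\vartheta=1/\rho>0$. As $F_\varphi$ vanishes
for $t>\tau$, we obtain $\|\D F_\varphi\|_X\lesssim\|\varphi\|_\Ch^q$.

\emph{Step 3: the remaining source.} By \eqref{chain} and its analogue for the
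cube,
\[
\|f(v)\|_{B^\sigma_{r'}}\lesssim\|v\|_r^{q-1}\|v\|_{B^\sigma_\ell},\qquad
\|v^3\|_{B^\sigma_{r'}}\lesssim\|v\|_r^2\|v\|_{B^\sigma_\ell}.
\]
Taking the $L^{1/\delta}$ norm in time, we find
\[
\|N(u)\|_{L^{1/\delta}_\omega B^\sigma_{r'}}\lesssim
\Big(\|u\|_{L^{1/\delta^2}L^r}^{q-1}+\|u\|_{L^rL^r}^2\Big)
\|u\|_{L^\infty_\omega B^\sigma_\ell}\lesssim\|u\|_X^q+\|u\|_X^3 .
\]
Take $p=r'$ and $b=1/\delta$. Then $\frac2p-1-\delta=\sigma$, and the two
pairs \eqref{pairs} give $\vartheta=\delta^2$ and $\vartheta=\frac12-\delta$.
Both are positive, so \eqref{nonlin} holds. Lemma \ref{lem_fix} provides a
solution with $\|u\|_X\lesssim\|\varphi\|_\Ch$. This implies \eqref{decay}, by
H\"older's inequality and the continuity of the Fourier coefficients.

\emph{Step 4: smooth histories.} The function $z=D_hu$ solves the linear
equation with source $\nu D_hF_\varphi+D_hN(u)$. As in Lemma \ref{lem_fix}, on
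every interval $(0,T)$,
\[
\|D_hN(u)\|_{L^{4/3}_\omega L^{4/3}}\lesssim
\varepsilon_0^2\|z\|_{L^4_\omega L^4}<\infty .
\]
For small $\varepsilon_0$ this term is absorbed in \eqref{S3}, so
$\|D_hU\|_{L^\infty_\omega\He^{1/2}}\le C_\varphi|h|$. The same argument
bounds $\|U\|_{L^\infty_\omega\He^{1/2}}$. Therefore
$U\in L^\infty_\omega\He^{3/2}$. Since $H^{3/2}\subset W^{1,3}\cap L^k$ for
every $k<\infty$, the whole source belongs to $L^1_\omega H^1$. Applying
\eqref{S1} to $u$ and $\nabla u$ gives the claim in $\He^2$. The bound on $E$
follows from $H^2\subset L^\infty$.
\end{proof}

\section{Instability results for system \eqref{p}}\label{sec_neg}

We now show that none of the three ranges in Theorems \ref{th_energy} and
\ref{th_decay} can be enlarged. A compactly supported function on $\R^3$ is
identified with its periodization.

\subsection{Loss of energy stability for $q\ge4$}

For $0<T\le\tau$, we measure the wave radiated by the history through
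\[
\Rr_T(\varphi)=\|(\D F_\varphi,\partial_t\D F_\varphi)(T)\|_\He\in[0,\infty].
\]
To reach $q=4$ we let a concentrated history perform a random walk around a
light ray. This idea comes from the counterexamples to endpoint Strichartz
estimates of Montgomery-Smith \cite{MS} and Tao \cite{Ta}.

\begin{lemma}\label{lem_walk}
Fix $0<T\le\tau$. For every large integer $n$, with $\lambda=n/T$, there is a
smooth history $b_\lambda\ge0$, supported in
$(-\tau,T-\tau)\times\{|x|\le2T\}$, such that $\|b_\lambda\|_\Ch\le1$ and
\[
\sup_t\|b_\lambda^{q-1}(t)\|_2\lesssim\lambda^{\frac{q-4}2},\qquad
\Rr_T(b_\lambda)\ge c_T\,\lambda^{\frac{q-4}2}\sqrt{\log\lambda}.
\]
\end{lemma}

\begin{proof}
Fix a nonzero $\phi\ge0$ in $C_c^\infty((0,1)\times\{|x|<1\})$. Let $S_j,S_j'$
be independent simple random walks on $\Z$ starting at $0$, and let
$y_j=\lambda^{-1}(j,S_j,S_j')$. Define
\[
b_\lambda(t-\tau,x)=\lambda^{1/2}e^{-\kappa t/q}
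\sum_{j=0}^{n-1}\phi\big(\lambda t-j,\lambda(x-y_j)\big),\qquad 0\le t\le\tau .
\]
The summands have disjoint supports in time. If $\phi$ is small enough, the
support property and the two upper bounds hold for every realization.

Write $\xi=(\xi_1,\xi')$, and consider the $\xi\in\Z^3$ with
\begin{equation}\label{freq}
\lambda/8\le\xi_1\le\lambda/4,\qquad\lambda^{2/3}\le|\xi'|\le\lambda/4 .
\end{equation}
For large $\lambda$, the number $\Lambda$ is real and
$\Lambda,|\xi|\le\lambda/2$. The function $z=e^{\kappa t}\D F_{b_\lambda}$
solves $z_{tt}+\Lambda^2z=e^{\kappa t}F_{b_\lambda}$ with zero data. Hence
\[
|(\hat z_t-i\Lambda\hat z)(T,\xi)|=\lambda^{\frac q2-4}\,|\Psi|\,|\Sigma|,
\]
where
\[
\Psi=\iint e^{i(s\Lambda-x\cdot\xi)/\lambda}\phi^q(s,x)\,dx\,ds,\qquad
\Sigma=\sum_{j=0}^{n-1}e^{i(j\Lambda/\lambda-y_j\cdot\xi)} .
\]
The phase in $\Psi$ has modulus at most $1$, so $|\Psi|\ge c$. Put
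\[
\zeta=e^{i(\Lambda-\xi_1)/\lambda}\cos(\xi_2/\lambda)\cos(\xi_3/\lambda).
\]
The increments of the walks are independent, and so
\[
\mathbb E|\Sigma|^2=n+2\,\mathrm{Re}\sum_{j=1}^{n-1}(n-j)\zeta^j
=n\frac{1-|\zeta|^2}{|1-\zeta|^2}
-2\,\mathrm{Re}\frac{\zeta(1-\zeta^n)}{(1-\zeta)^2}
\ge\frac{n(1-|\zeta|^2)-4}{|1-\zeta|^2}.
\]
In the range \eqref{freq} we have $|\Lambda-\xi_1|\lesssim|\xi'|^2/\lambda$.
Therefore
\[
|1-\zeta|\lesssim|\xi'|^2\lambda^{-2}\lesssim1-|\zeta|^2,\qquad
n|\xi'|^2\lambda^{-2}\ge T\lambda^{1/3},
\]
and $\mathbb E|\Sigma|^2\gtrsim T\lambda^3|\xi'|^{-2}$ for large $\lambda$.
The sum of $|\xi'|^{-2}$ over \eqref{freq} is at least $c\lambda\log\lambda$.
By Plancherel's theorem,
$\mathbb E\,\Rr_T(b_\lambda)^2\gtrsim T\lambda^{q-4}\log\lambda$. Some
realization satisfies this bound.
\end{proof}

\begin{theorem}\label{th_inflation}
Let $q\ge4$.
\begin{enumerate}
\item For all $\varepsilon,R,T>0$ there is a smooth history with
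$\|\varphi\|_\Ch\le\varepsilon$ for which no solution of \eqref{p} satisfies
$\|U(t)\|_\He\le R$ on $[0,T]$.
\item If $q\le6$, there is a dense $G_\delta$ set of histories in $\Ch$ for
which no solution has $U$ bounded in $\He$ on any interval $[0,T]$, $T>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $T\le\tau$. If $\|U(t)\|_\He\le R$ on $[0,T]$, then
$\|u^3(t)\|_2\lesssim R^3$. As $\nu\ne0$, \eqref{duhamel} and \eqref{S1} give
\begin{equation}\label{necessary}
\Rr_t(\varphi)\lesssim R+R^3,\qquad 0<t\le T .
\end{equation}
Since $\Rr_T(\varepsilon b_\lambda)=\varepsilon^q\Rr_T(b_\lambda)\to\infty$,
the first claim follows.

For $q\le6$, the map $\varphi\mapsto F_\varphi$ is continuous from $\Ch$ to
$L^1L^1$. So each Fourier coefficient entering $\Rr_T(\varphi)$ is continuous
in $\varphi$, and the sets $\{\Rr_T>R\}$ are open. They are also dense.
Indeed, smooth histories are dense in $\Ch$, and for smooth $\varphi$ and
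$\varepsilon\le1$,
\[
|f(\varphi+\varepsilon b_\lambda)-f(\varepsilon b_\lambda)|
\le C_\varphi(1+b_\lambda^{q-1}).
\]
By \eqref{S1} and Lemma \ref{lem_walk},
\[
\Rr_T(\varphi+\varepsilon b_\lambda)\ge\lambda^{\frac{q-4}2}
\big(c_T\varepsilon^q\sqrt{\log\lambda}-C_\varphi\big)\to\infty .
\]
By Baire's theorem, the histories with $\Rr_{\tau/j}(\varphi)=\infty$ for all
$j\ge1$ form a dense $G_\delta$ set. For them \eqref{necessary} fails for
every $T$ and $R$.
\end{proof}

\begin{remark}
For $4\le q\le q_*$ and small $\varepsilon$, the smooth histories of Theorem
\ref{th_inflation} are covered by Theorem \ref{th_decay}. The energy norm of
their solutions exceeds $R$ before time $T$, and afterwards tends to zero. In
particular, $C_\varphi$ cannot be bounded in terms of $\|\varphi\|_\Ch$.
\end{remark}

\subsection{Unbounded solutions and blow-up for $q>q_*$}

In this subsection we assume \eqref{sign}. We use the positivity of the
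three-dimensional wave kernel as in John \cite{Jo}, together with shrinking
time intervals as in the slicing method of \cite{AKT}.

If $z$ solves the linear equation with source $G$, then $v=e^{\kappa t}z$
satisfies
\[
v_{tt}-\Delta v=(\kappa^2-m)v+e^{\kappa t}G .
\]
Iterating Kirchhoff's formula shows that, for $g\ge0$,
\begin{equation}\label{kirchhoff}
K(t)g(x)\ge\frac{e^{-\kappa t}}{4\pi t}\int_{|y|=t}g(x-y)\,dS(y)\ge0 ,
\end{equation}
where $g$ is viewed as a periodic function on $\R^3$. Let $Y(t)$ be the mean
value of $u(t)$ over $\T^3$. It is continuous in $t$.

\begin{lemma}\label{lem_pos}
Assume \eqref{sign}. Let $\varphi\ge0$ be smooth, with $u_\varphi\ge0$, and
let $u$ be a solution on $[0,T)$. Then $u\ge u_\varphi$, and
\begin{align}
u(t,x)&\ge\nu\int_{|y|\le t}\frac{e^{-\kappa|y|}}{4\pi|y|}\,
u^q(t-\tau-|y|,x-y)\,dy\quad\text{a.e.},\label{lower}\\
Y(t)&\ge\int_0^t(t-s)e^{-\kappa(t-s)}
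\big(\mu Y^3(s)+\nu Y^q(s-\tau)\big)ds .\label{mean}
\end{align}
Moreover, there is $M_0$, independent of $\varphi$, with the following
property. If $Y\ge M_0$ on a closed interval of length $\tau/2$ in $[0,T)$,
then $\mu=0$, the solution is global, and
\begin{equation}\label{growth}
Y(t)\ge\exp\big(c_\varphi\,q^{t/\tau}\big)
\quad\text{for all large $t$, with $c_\varphi>0$.}
\end{equation}
\end{lemma}

\begin{proof}
Suppose $u\ge0$ up to time $k\tau$. Then, up to time $(k+1)\tau$, the negative
part of $u$ satisfies $u_-\le\mu\D(u_-^3)$. By \eqref{S3}, the continuous
function $e(t)=\|u_-\|_{L^4((0,t)\times\T^3)}$ satisfies $e\le Ce^3$. Since
$e(0)=0$, it vanishes. By induction, $u\ge0$. Now \eqref{duhamel} and
\eqref{kirchhoff} give $u\ge u_\varphi$ and \eqref{lower}. With Jensen's
inequality they also give \eqref{mean}.

We next note a fact on recursions. Let $p>1$, $c>0$ and
$M_{j+1}=c4^{-j}M_j^p$. Then
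\[
p^{-j}\log M_j\ge\log M_0-\sum_{i\ge0}p^{-i-1}(|\log c|+i\log4),
\]
so $M_j\ge\exp(p^j)$ for all $j$ if $M_0$ is large.

Let $Y\ge M_0$ on $[t_*-\tau/2,t_*]$, and suppose $\mu>0$. If $Y\ge M_j$ on
$[t_*-2^{-j-1}\tau,t_*]$, then \eqref{mean} gives $Y\ge c4^{-j}M_j^3$ on
$[t_*-2^{-j-2}\tau,t_*]$. Hence $Y(t_*)=\infty$, which is impossible.

So $\mu=0$, and the method of steps gives a global solution. Put
$s_0=t_*-\tau/2$ and $s_{j+1}=s_j+\tau+2^{-j-1}\tau$. If $Y\ge M_j$ on
$[s_j,s_j+2^{-j-1}\tau]$, then the delayed term in \eqref{mean} gives
$Y\ge c4^{-j}M_j^q$ on all of $[s_{j+1},s_{j+2}]$. Since
$s_j\le s_0+(j+1)\tau$, this proves \eqref{growth}.
\end{proof}

\begin{theorem}\label{th_growth}
Assume \eqref{sign} and $q>q_*$. There is an integer $n$, depending only on
$q$, with the following property. For every $\varepsilon>0$ there is a smooth
history, compactly supported in $(-\tau,0)\times\{|x|<\tau\}$, with
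$\|\varphi\|_\Ch\le\varepsilon$, such that:
\begin{enumerate}
\item if $\mu=0$, the solution of \eqref{p} is global and satisfies
\eqref{growth};
\item if $\mu>0$, problem \eqref{p} has no solution on $[0,2n\tau)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\gamma_0=\frac12$, $\gamma_1=\frac{q-4}2$, and
$\gamma_{k+1}=q\gamma_k-1$ for $k\ge1$. Then
\[
\gamma_k=\frac1{q-1}+q^{k-1}\Big(\frac{q-4}2-\frac1{q-1}\Big),\qquad k\ge1 .
\]
This tends to infinity because $q>q_*$. Fix $n$ with $\gamma_n>2$.

For small $h>0$, put $w_0=h$ and $w_k=2^{-n-1}\sqrt{\tau h}\ge h$ for
$1\le k\le n$. With $x=(x_1,x')$, define
\[
I_k=2k\tau+\Big[-\frac{3\tau}4,-\frac\tau4\Big],\qquad
\Pi_k=\big\{(t,x):\ t\in I_k,\ |t-x_1-k\tau|\le2^{-k}h,\ |x'|\le w_k\big\}.
\]
Choose nonnegative $\chi\in C_c^\infty(-\frac{7\tau}8,0)$ and
$\phi\in C_c^\infty(\R^3)$, with $\chi=1$ on $I_0$ and $\phi=1$ on
$\{|x|\le2\}$. Set
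\[
\varphi(t,x)=\varepsilon_1h^{-1/2}\chi(t)\,
\phi\Big(\frac{x_1-t}h,\frac{x'}h\Big).
\]
Then $\|\varphi\|_\Ch\lesssim\varepsilon_1$ uniformly in small $h$, and we fix
$\varepsilon_1>0$ so that $\|\varphi\|_\Ch\le\varepsilon$. Also
$u_\varphi=0$.

Let $u$ be a solution on $[0,2n\tau)$. We claim that
\begin{equation}\label{cascade}
u\ge c_kh^{-\gamma_k}\quad\text{a.e. on }\Pi_k,\qquad 0\le k\le n,
\end{equation}
with $c_k>0$ independent of $h$. This is clear for $k=0$. Assume it for some
$k<n$, and let $(t,x)\in\Pi_{k+1}$. The interval $J=t-\tau-I_k$ has length
$\tau/2$ and lies in $[\tau/2,3\tau/2]$. Consider the points $y=(y_1,y')$ with
$y_1$ in the lower half of $J$ and $|x'-y'|\le w_k$. They fill a set of volume
$\pi\tau w_k^2/4$, and they satisfy
\[
0\le|y|-y_1\le\frac{|y'|^2}{2y_1}\le\frac{4w_n^2}\tau=4^{-n}h\le2^{-k-1}h .
\]
Thus $|y|\in J$ for small $h$, and
\[
\big|(t-\tau-|y|)-(x_1-y_1)-k\tau\big|
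\le|t-x_1-(k+1)\tau|+(|y|-y_1)\le2^{-k}h .
\]
This shows that $(t-\tau-|y|,x-y)\in\Pi_k$; in particular $|y|\le t$. By
\eqref{lower},
\[
u\ge c\,w_k^2\,(c_kh^{-\gamma_k})^q\quad\text{a.e. on }\Pi_{k+1}.
\]
Since $w_0^2=h^2$ and $w_k^2$ is a fixed multiple of $h$ for $k\ge1$, this
proves \eqref{cascade}.

Each time slice of $\Pi_n$ has volume $ch^2$ and, for small $h$, embeds in
$\T^3$. Hence $Y\ge ch^{2-\gamma_n}\ge M_0$ on $I_n$ if $h$ is small enough.
Both claims now follow from Lemma \ref{lem_pos}.
\end{proof}

Finally, smallness of $Q(\varphi)$ does not help beyond the exponent $5$. Here
concentration in balls suffices.

\begin{pro}\label{pro_five}
Assume \eqref{sign} and $q>5$. There are smooth histories with
$\|\varphi\|_\Ch+Q(\varphi)$ arbitrarily small for which \eqref{growth} holds
if $\mu=0$, and no global solution exists if $\mu>0$.
\end{pro}

\begin{proof}
Let $\gamma_0=\frac12$ and $\gamma_{k+1}=q\gamma_k-2$. Since
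$\frac12>\frac2{q-1}$, we can fix $n$ with $\gamma_n\ge4$. Let
$g=\varepsilon h^{-3/2}\phi(\cdot/h)$, where $0\le\phi\in C_c^\infty(\R^3)$
equals $1$ on $\{|x|\le2n+4\}$. Let $\chi\ge0$ be smooth, equal to $0$ on
$(-\infty,-\frac12]$ and to $1$ near $0$. For $0<\eta<h<\tau$, set
\[
\varphi(s)=\chi(s/\eta)K(s+\eta)g\ge0 .
\]
As $\|K(t)g\|_2\le t\|g\|_2$, we have
$\|\varphi\|_\Ch\lesssim\|g\|_2\lesssim\varepsilon$. Also $Q(\varphi)\to0$ as
$\eta\to0$, and $u_\varphi(t)=K(t+\eta)g\ge0$.

Suppose $u$ is a global solution, and let
\[
\Gamma_k=\big\{(t,x):\ h\le t-k(\tau+h)\le2h,\ |x|\le(2n+1-2k)h\big\}.
\]
By \eqref{kirchhoff}, $u\ge u_\varphi\ge c_0h^{-1/2}$ on $\Gamma_0$. If
$(t,x)\in\Gamma_{k+1}$, then $(t-\tau-|y|,x-y)\in\Gamma_k$ whenever $|y|$ lies
in a certain subinterval of $[0,2h]$ of length $h$. The integral of
$1/(4\pi|y|)$ over these $y$ is at least $h^2/2$. So \eqref{lower} gives
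$u\ge c_kh^{-\gamma_k}$ on $\Gamma_k$ for $k\le n$, with $c_k$ independent of
$h$ and $\eta$. Hence $Y\ge c/h$ on an interval $[t_0-h,t_0]$. By
\eqref{mean}, $Y\ge ch^{1-q}$ on $[t_0+\frac32\tau,t_0+2\tau]$. We take $h$
small, then $\eta$ small, and apply Lemma \ref{lem_pos}.
\end{proof}

\section{Examples}\label{sec_ex}

We apply the preceding results to the Dirichlet problem
\begin{equation}\label{dirichlet}
\left\{
\begin{array}{ll}
u_{tt}-\Delta u+2\kappa u_t=\mu u^3(t)+\nu f(u(t-\tau))
&\quad\text{in }(0,\infty)\times\Omega,\\
u=0&\quad\text{on }(0,\infty)\times\partial\Omega,\\
u=\varphi,\quad u_t=\varphi_t&\quad\text{in }[-\tau,0]\times\Omega,
\end{array}
\right.
\end{equation}
with any $\kappa>0$, where $\Omega\subset\R^3$ is a smooth bounded domain or
the cube $(0,\pi)^3$. Both sources are locally Lipschitz from
$H^2\cap H^1_0$ to $H^1_0$. So, for
$\varphi\in C_c^\infty([-\tau,0]\times\Omega)$, the method of steps gives a
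unique maximal strong solution
\[
U\in C\big([0,T_{\max});(H^2\cap H^1_0)\times H^1_0\big).
\]

\subsection{Wave equation in a cube}

Let $\Omega=(0,\pi)^3$. Reflection identifies $H^1_0(\Omega)$ with the
functions in $H^1(\T^3)$ that are odd in each variable, and both sources
preserve this symmetry. In Section \ref{sec_pos}, the assumption $m>0$ served
only to ensure $\omega_0>0$. Odd functions have only frequencies with
$|\xi|^2\ge3$. We may therefore discard the other modes from $K(t)$ and take
$m=0$ and $\omega_0=\kappa-\sqrt{(\kappa^2-3)_+}$.

Thus Theorems \ref{th_energy} and \ref{th_decay} hold for \eqref{dirichlet},
where a history is called smooth if its odd extension is. In particular, if
$q\le q_*$, then for every $\tau>0$ all histories in
$C_c^\infty([-\tau,0]\times\Omega)$ with small $\|\varphi\|_\Ch$ have
$T_{\max}=\infty$ and exponentially decaying energy.

\subsection{Blow-up caused by a small delay in a bounded domain}

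Let $\Omega$ be any of the domains above. After a translation, it contains a
ball $\{|x|<R_0\}$ with $R_0\le1$. A strong solution is bounded on compact
time intervals, so its support spreads at speed at most one. As long as the
support stays inside the ball, the solution also solves \eqref{p} with $m=0$.
The proofs in Section \ref{sec_neg} remain valid for $m=0$, since they use
Lemma \ref{lem_str} only on bounded time intervals. Two consequences follow.

First, let $q\ge4$ and $\nu\ne0$. Taking $3T<R_0$ in Lemma \ref{lem_walk}, we
see that the first claim of Theorem \ref{th_inflation} holds for the strong
solutions of \eqref{dirichlet}, for every $\tau>0$.

Second, let $q>q_*$ and $\mu,\nu>0$, and let $n$ be as in Theorem
\ref{th_growth}. If $0<\tau<R_0/(2n+1)$, there are histories in
$C_c^\infty((-\tau,0)\times\Omega)$, with $\|\varphi\|_\Ch$ arbitrarily small,
for which $T_{\max}\le2n\tau$. This holds however large the damping $\kappa$
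is. On the cube, $q_*$ is therefore the largest power for which small smooth
histories give global solutions for every delay.

\end{document}
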